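\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\red}{\widetilde\varphi}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{A short proof of the reduced Hessian bound through partial minimization in the residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aravkin, Drusvyatskiy and van Leeuwen showed that minimizing out the state in a quadratically penalized problem leaves a function whose Hessian stays bounded as the penalty parameter grows. Their proof extracts a cancellation between two unbounded matrices. We take the constraint residual as the inner variable. The unbounded matrices then never appear, and the theorem follows in a few lines under the same hypotheses. We also recover the original explicit constant, clarify what happens as the penalty parameter tends to zero, and extend the conclusion to the Huber misfit.
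\end{abstract}

\section{Introduction}

This note concerns the problem
\begin{equation}\label{eq:con}
\min_{y,u}~ f(y)+g(u)\qquad\text{subject to}\qquad A(u)y=q,
\end{equation}
with a smooth convex misfit $f\colon\RR^n\to\RR$, a source $q\in\RR^n$, and an invertible matrix $A(u)$ that depends smoothly on $u\in\RR^d$. The regularizer $g$ is arbitrary. In applications the constraint is a discretized differential equation for the state $y$. The penalty method of \cite{vLH} drops the constraint and replaces $f$ by
\[
\varphi(u,y)=f(y)+\frac{\lambda}{2}\|A(u)y-q\|^2,\qquad\lambda>0.
\]
It then minimizes $\red+g$, where
\begin{equation}\label{eq:red}
\red(u)=\min_y~\varphi(u,y)
\end{equation}
is the \emph{reduced function}.

The Hessian of $\varphi$ grows linearly in $\lambda$. The main theorem of Aravkin, Drusvyatskiy and van Leeuwen \cite[Theorem~1]{ADvL} is that the Hessian of $\red$ nevertheless has a bound independent of $\lambda$. Their proof starts from the Schur complement
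\begin{equation}\label{eq:old}
\nabla^2\red=\varphi_{uu}-\varphi_{uy}\varphi_{yy}^{-1}\varphi_{yu},
\end{equation}
in which both terms are typically of order $\lambda$. They compute the blocks and expand \eqref{eq:old} into six terms. Four are controlled by a residual estimate, obtained from identities for nonlinear inverse maps. A matrix lemma shows that the other two nearly cancel.

A similar bound was later found in bilevel optimization by Chen, Ma and Zhang \cite[Lemma~4.1]{CMZ}, and extended to constrained inner problems in \cite{JXCC}. The proof in \cite{CMZ} also rests on a cancellation: the inner minimizer and its Jacobian are shown to lie within $\mathcal O(1/\lambda)$ of their limits. It assumes that the lower-level objective, here $\frac12\|A(u)y-q\|^2$, has a Lipschitz Hessian, which \cite{ADvL} does not require.

In this note, we show that no cancellation is needed. A minimum value does not depend on the coordinates used for the inner variable, so we minimize over the \emph{residual} $r=A(u)y-q$. The penalty becomes $\frac{\lambda}{2}\|r\|^2$, which does not involve $u$. Hence $\lambda$ enters only one block of the Hessian, and it is the block that gets inverted. The proof requires no formula for any derivative of $A$.

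The ingredients are known. For least squares misfits, the substitution is the extended source formulation of seismic inversion \cite{Wang,Symes}. Van Leeuwen and Yang \cite{vLY} use it to write $\red$ in closed form in that case, and to expand its values for large and small $\lambda$. A related substitution gives $C^1$-smoothness of reduced functions in \cite[Corollary~1]{ADvL2}. In the new variable, $\red(u)$ is a value of a Moreau envelope \cite{Moreau}, and Schur complement formulas for reduced Hessians are classical \cite{RW}. What we add is the observation that differentiating \emph{after} the substitution proves the theorem of \cite{ADvL} at once, for general convex $f$.

One point about the statement needs care. Theorem~1 of \cite{ADvL} names no range for $\lambda$; its proof treats $\lambda>1$ and regards $\lambda\le1$ as trivial. Read as a claim about all $\lambda>0$, the theorem is false (Section~\ref{sec:counter}). We prove it on every range $\lambda\ge\lambda_0>0$ under the original hypotheses, and on all of $\lambda>0$ when $f$ is bounded below.

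Section~\ref{sec:theory} gives the proof, followed by these refinements and the explicit constant. Section~\ref{sec:ill} illustrates the argument on quadratic, linear and Huber misfits.

\section{Theory}\label{sec:theory}

The hypotheses are those of \cite{ADvL}: both $f$ and $A(\cdot)$ are of class $C^2$, $f$ is convex, and each $A_u:=A(u)$ is invertible. Norms are Euclidean norms and the operator norms they induce. Define
\[
h(u,r):=f\big(A_u^{-1}(q+r)\big).
\]
This function is $C^2$, is convex in $r$, and does not depend on $\lambda$. We write $h_{uu}$, $h_{ru}$, $h_{rr}$ for the blocks of its Hessian, with $h_{ru}$ the Jacobian of $\nabla_rh$ with respect to $u$.

Since $y\mapsto A_uy-q$ is a bijection of $\RR^n$, we have
\begin{equation}\label{eq:new}
\red(u)=\min_r~\Big\{h(u,r)+\frac{\lambda}{2}\|r\|^2\Big\}.
\end{equation}
The objective is strongly convex in $r$. It therefore has a minimizer $r_u$, which is the only solution of
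\begin{equation}\label{eq:opt}
\nabla_rh(u,r)+\lambda r=0.
\end{equation}
We first bound $r_u$. This is the standard estimate for proximal points, stated in \cite{ADvL} as Lemma~1, and its proof takes one line.

\begin{lemma}[Residual bound]\label{lem:res}
With $L_u:=\|\nabla_rh(u,0)\|$, we have $\|r_u\|\le L_u/\lambda$.
\end{lemma}
\begin{proof}
By \eqref{eq:opt} and monotonicity of the gradient of the convex function $h(u,\cdot)$,
\begin{align*}
\lambda\|r_u\|^2&=-\langle\nabla_rh(u,r_u),r_u\rangle\\
&\le-\langle\nabla_rh(u,0),r_u\rangle\le L_u\|r_u\|.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Norm of the reduced Hessian]\label{thm:main}
Fix $\lambda_0>0$. For every $\lambda\ge\lambda_0$, the function $\red$ is $C^2$ and satisfies
\[
\|\nabla^2\red(u)\|\le\max_{\|r\|\le L_u/\lambda_0}\Big\{\|h_{uu}(u,r)\|+\frac{\|h_{ru}(u,r)\|^2}{\lambda_0}\Big\}.
\]
The right side is finite and independent of $\lambda$.
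\end{theorem}
\begin{proof}
Convexity gives $h_{rr}\succeq0$, so $M:=(h_{rr}+\lambda I)^{-1}$ exists and $\|M\|\le1/\lambda$. By the implicit function theorem applied to \eqref{eq:opt}, the map $u\mapsto r_u$ is $C^1$ with Jacobian $-Mh_{ru}$, all blocks being evaluated at $(u,r_u)$. The chain rule and \eqref{eq:opt} give $\nabla\red(u)=\nabla_uh(u,r_u)$. This is a $C^1$ function of $u$, with derivative
\begin{equation}\label{eq:hess}
\nabla^2\red(u)=h_{uu}-h_{ru}^TMh_{ru}.
\end{equation}
Take norms, and use $\|M\|\le1/\lambda_0$ and $\|r_u\|\le L_u/\lambda_0$. The maximum is finite because $h$ is $C^2$ and the ball is compact.
\end{proof}

This completes the proof of the theorem of \cite{ADvL}: the choice $\lambda_0=1$ gives a constant $C(A(\cdot),f,q,u)$. Since $L_u$ is continuous in $u$, the constant is bounded on bounded sets. Thus on any ball, $\nabla\red$ has a single Lipschitz constant valid for all $\lambda\ge\lambda_0$.

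\subsection{Explicit constants and small penalties}

The proof in \cite{ADvL} also yields a constant written in terms of derivatives of $f$ and $A$. To see that nothing has been lost, we expand \eqref{eq:hess} by the product rule.

Fix $u$, and let $y_u=A_u^{-1}(q+r_u)$ be the minimizer in \eqref{eq:red}. For a unit vector $w\in\RR^d$, let dots denote derivatives along the line $t\mapsto u+tw$. Evaluating at $t=0$ and maximizing over $w$, set
\begin{gather*}
\gamma_1=\max_w\|\dot Ay_u\|,\qquad\gamma_2=\max_w\|\ddot Ay_u\|,\\
\alpha=\|A_u^{-1}\|\max_w\|\dot A\|.
\end{gather*}

\begin{corollary}[Explicit bound]\label{cor:exp}
For any $\lambda>0$, put $\rho=\lambda\|r_u\|$. Then $\rho\le L_u$ and
\begin{equation}\label{eq:exp}
\begin{aligned}
\|\nabla^2\red(u)\|\le{}&\gamma_1^2\min\big\{\lambda,\,\|A_u^{-1}\|^2\|\nabla^2f(y_u)\|\big\}\\
&+2\alpha\gamma_1\rho+\frac{\alpha^2\rho^2}{\lambda}+\gamma_2\rho.
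\end{aligned}
\end{equation}
\end{corollary}
\begin{proof}
Lemma~\ref{lem:res} gives $\rho\le L_u$. Hold $r=r_u$ fixed, and along the line define
\begin{gather*}
y=A^{-1}(q+r),\qquad p=\nabla_rh=A^{-T}\nabla f(y),\\
B=h_{rr}=A^{-T}\nabla^2f(y)A^{-1},\\
a=\dot Ay,\qquad b=A^{-T}\dot A^Tp.
\end{gather*}
Differentiating $Ay=q+r$ and $A^Tp=\nabla f(y)$ gives $\dot y=-A^{-1}a$ and $\dot p=-Ba-b$. Hence $\dot h=-p^T\dot Ay$, and
\[
\ddot h=a^TBa+2a^Tb-p^T\ddot Ay.
\]
At $t=0$, formula \eqref{eq:hess} reads $w^T\nabla^2\red(u)w=\ddot h-\dot p^TM\dot p$. Because $I-BM=\lambda M$, this equals
\[
\lambda a^TMBa+2\lambda a^TMb-b^TMb-p^T\ddot Ay.
\]
Here $\|\lambda M\|\le1$ and $\|MB\|\le1$, since $B\succeq0$. Moreover $\|a\|\le\gamma_1$, $\|p\|=\rho$ by \eqref{eq:opt}, and $\|b\|\le\alpha\rho$. The four terms are therefore bounded in absolute value by the four terms of \eqref{eq:exp}. As $\nabla^2\red(u)$ is symmetric, maximizing over $w$ finishes the proof.
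\end{proof}

In the notation of \cite{ADvL}, $\gamma_1=\|G\|$, $\gamma_2=\|\nabla_uG\|$ and $\alpha=\|A_u^{-1}\|\|\nabla_uA_u^T\|$. Since $\rho\le L_u$ and $\|G\|\le\|A_u^{-1}\|\|A_u^TG\|$, each term of \eqref{eq:exp} is at most the corresponding term of the constant obtained there.

The same inequality removes the threshold $\lambda_0$ for every misfit that is bounded below.

\begin{corollary}[All penalty parameters]\label{cor:all}
If $\inf f>-\infty$, then $\sup_{\lambda>0}\|\nabla^2\red(u)\|<\infty$ for every $u$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} covers $\lambda\ge1$, so let $\lambda\le1$. Since $y_u=A_u^{-1}(q+r_u)$, both $\gamma_1$ and $\gamma_2$ are at most a constant multiple of $1+\|r_u\|$. Thus \eqref{eq:exp} gives
\[
\|\nabla^2\red(u)\|\le c_u\big(\lambda+\lambda\|r_u\|^2\big)
\]
with $c_u$ independent of $\lambda$. Comparing $r_u$ with $r=0$ in \eqref{eq:new} shows that $\frac{\lambda}{2}\|r_u\|^2\le f(A_u^{-1}q)-\inf f$, and the claim follows.
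\end{proof}

\section{Illustrations}\label{sec:ill}

The first two examples are scalar, with $n=d=1$ and $A(u)=e^{-u}$. The third concerns the robust inference problem of \cite{ADvL}.

\subsection{Quadratic misfit}

Take $f(y)=\frac12y^2$ and $q=1$. At $u=0$ we have $y_u=1+r_u=\lambda/(\lambda+1)$. Formula \eqref{eq:old} gives
\[
\red''(0)=\frac{\lambda^2(\lambda-1)}{(\lambda+1)^2}-\frac{\lambda^2(\lambda-1)^2}{(\lambda+1)^3},
\]
a difference of two terms that grow like $\lambda$. Formula \eqref{eq:hess} gives the same number as
\[
\red''(0)=\frac{2\lambda^2}{(\lambda+1)^2}-\frac{4\lambda^2}{(\lambda+1)^3},
\]
where each term is bounded on its own.

\subsection{Linear misfit}\label{sec:counter}

Take $f(y)=y$ and $q=0$. The hypotheses of Section~\ref{sec:theory} hold, and $h(u,r)=e^ur$. Hence
\[
\red(u)=-\frac{e^{2u}}{2\lambda},\qquad\red''(u)=-\frac{2e^{2u}}{\lambda}.
\]
The second derivative is unbounded as $\lambda\downarrow0$. So the threshold $\lambda_0$ cannot be dropped from Theorem~\ref{thm:main}, nor the lower bound on $f$ from Corollary~\ref{cor:all}. This does not affect the regime $\lambda\uparrow\infty$, which is the concern of \cite{ADvL}.

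\subsection{Huber misfit}

In \cite[Section~III-C]{ADvL}, $f$ is the Huber function composed with an affine map, and $A(u)$ is unit triangular with polynomial entries. As noted there, this case falls outside the $C^2$ theory. The residual formulation covers it, with differences in place of second derivatives.

\begin{theorem}[Lipschitz gradient]\label{thm:lip}
Let $f$ be convex and each $A_u$ invertible. Assume only that $f$ and $A(\cdot)$ have locally Lipschitz first derivatives. Fix $\lambda_0>0$ and a closed ball $U\subset\RR^d$, and let $\ell$ be a Lipschitz constant of $\nabla h$ on the compact set
\[
U\times\Big\{r:\|r\|\le\max_{u\in U}L_u/\lambda_0\Big\}.
\]
For all $\lambda\ge\lambda_0$, the function $\red$ is differentiable, and $\nabla\red$ is Lipschitz on $U$ with constant $\ell+\ell^2/\lambda_0$.
\end{theorem}
\begin{proof}
Equations \eqref{eq:new}, \eqref{eq:opt} and Lemma~\ref{lem:res} use no second derivatives, so they remain valid. For $u,v\in U$, equation \eqref{eq:opt} and convexity of $h(u,\cdot)$ give
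\begin{align*}
\lambda\|r_u-r_v\|^2&=\langle\nabla_rh(v,r_v)-\nabla_rh(u,r_u),\,r_u-r_v\rangle\\
&\le\langle\nabla_rh(v,r_v)-\nabla_rh(u,r_v),\,r_u-r_v\rangle.
\end{align*}
By Lemma~\ref{lem:res} these points lie in the compact set, so $\|r_u-r_v\|\le(\ell/\lambda)\|u-v\|$. Minimality of $r_u$ and $r_v$ yields
\[
h(v,r_v)-h(u,r_v)\le\red(v)-\red(u)\le h(v,r_u)-h(u,r_u).
\]
Both outer expressions equal $\langle\nabla_uh(u,r_u),v-u\rangle+\mathcal O(\|v-u\|^2)$. As this holds on any ball, $\nabla\red(u)=\nabla_uh(u,r_u)$ everywhere. Finally, for $u,v\in U$,
\begin{align*}
\|\nabla\red(u)-\nabla\red(v)\|&\le\ell\big(\|u-v\|+\|r_u-r_v\|\big)\\
&\le(\ell+\ell^2/\lambda_0)\|u-v\|.\qedhere
\end{align*}
\end{proof}

\section{Conclusions}

Writing the inner problem in terms of the residual separates the penalty parameter from the outer variable. This has three consequences.
\begin{enumerate}
\item The reduced Hessian bound of \cite{ADvL} follows from one convexity inequality and one implicit differentiation.
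\item The resulting formula recovers the explicit constant of \cite{ADvL}, and gives a bound for all $\lambda>0$ when $f$ is bounded below.
\item The uniform Lipschitz bound on $\nabla\red$ needs only locally Lipschitz first derivatives, so it holds for the Huber misfit without smoothing.
\end{enumerate}

\end{document}
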